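\documentclass[12pt,reqno]{amsart}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title[A Short Proof for Non-Smooth Functions]{A Short Proof that Deep Neural Networks\\Learn Non-Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Imaizumi and Fukumizu showed that least squares over sparse ReLU networks of fixed depth estimates piecewise smooth functions at a nearly optimal rate.
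We give a short proof that uses nothing beyond Taylor's theorem and Markov's inequality.
It needs no network for squaring or multiplication.
A Taylor expansion in the variables $e^{x_i}$ leaves only terms of the form $ce^t$, and a gate made of ReLUs evaluates each of them one digit of $t$ at a time.
The same gate cuts out the pieces.
On the statistical side, one exponential moment replaces chaining and concentration.
The proof also saves a factor $\log n$ and makes the constant in the depth absolute.
As in the journal version of the original work, the output layer is affine and the population error is that of a bounded estimator; we explain why the 2018 formulation calls for these two conventions.
\end{abstract}

\maketitle

\section{Introduction}

\textit{Deep neural networks} (DNNs) can estimate functions with jumps more accurately than kernel and series methods.
A precise form of this statement is due to Imaizumi and Fukumizu \cite{IF18}.
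They consider regression functions of $D$ variables that are $\beta$-smooth on finitely many pieces with $\alpha$-smooth boundaries.
Their main result \cite[Theorem 1]{IF18} bounds the squared error of the least square estimator by ReLU networks by a multiple of $\eps_n^2(\log n)^2$, where
\begin{align}
  \eps_n^2:=\max\bigl\{n^{-2\beta/(2\beta+D)},\,n^{-\alpha/(\alpha+D-1)}\bigr\}. \label{def:rate}
\end{align}

Two bodies of theory stand behind this result.
The approximation theory builds a network for $x^2$ from sawtooth functions, and from it networks for products, monomials and local Taylor polynomials \cite{Y17}.
Petersen and Voigtlaender \cite{PV18} carry this out at fixed depth and extend it to sets with smooth boundaries.
The empirical process theory then controls the variance.
Later studies sharpen the bounds or enlarge the classes of functions \cite{SH20,KL21,LSYZ21,IF22,KP26}, and Nagler \cite{N26} has recently simplified the standard components.
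Their constructions still pass through approximate multiplication.

This paper gives a proof without that step.
If we expand a smooth function in the variables $e^{x_1},\dots,e^{x_D}$, each term of the Taylor polynomial has the form $ye^t$, where $y$ is a coefficient and $t$ is linear in $x$.
The move
\begin{align}
  (y,t)\longmapsto (e^a y,\;t-a) \label{eq:move}
\end{align}
preserves $ye^t$, and it is \textit{affine} for each fixed $a$.
A network can therefore remove the digits of $t$ one by one, merely by selecting among finitely many affine maps.
Once $t$ is small, $y$ is the desired value.

The contributions are the following.
\begin{itemize}
  \item We build the whole approximating network from one selection gate. Outside a set of small volume the gate is exact, so no errors propagate through the layers.
  \item We bound the estimation error by Markov's inequality and a union bound, in the empirical and the population norm at once.
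  \item We obtain the rate with the architecture of \cite{IF18}, shown in Table \ref{table:architecture}. The factor $(\log n)^2$ becomes $\log n$, and the constant in the depth is absolute.
\end{itemize}

Read literally, the statement in \cite{IF18} is false.
We adopt the two conventions that its authors use in their journal version \cite{IF22}: the last layer is affine, and the estimator is bounded.
For the latter it is enough to clip the estimator after training.
Section \ref{sec:conventions} discusses both points.
The complete proof is in the supplementary material, and it relies on no cited result.

\begin{table}[htbp]
\begin{center}
\begin{small}
\begin{tabular}{lc}
\toprule
\textsc{Element} & \textsc{Bound}\\
\midrule
Layers & $12\,(1+\max\{\beta/D,\alpha/(2D-2)\})$\\
Non-zero parameters & $c_1'\,n^{\max\{D/(2\beta+D),\,(D-1)/(\alpha+D-1)\}}$\\
Scale of parameters & $12\,n^s$\\
\bottomrule
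\end{tabular}
\end{small}
\end{center}
\caption{The networks in Theorem \ref{thm:main}.\label{table:architecture}}
\end{table}

\subsection{Notation}

Let $I:=[0,1]$ and $[z]:=\{1,\dots,z\}$.
The vector $x$ without its $i$-th entry is $x_{-i}$.
The ReLU is $\eta(y):=\max\{y,0\}$, applied to vectors entrywise.
Clipping to $[-T,T]$ is written
\begin{align}
  [y]_T:=\eta(y+T)-\eta(y-T)-T. \label{def:clip}
\end{align}
For a function $f$ on $I^D$, $\|f\|_\infty$ is the supremum norm, and $\|f\|_n^2:=n^{-1}\sum_{i\in[n]}f(X_i)^2$ defines the empirical norm.

\section{Regression with Piecewise Smooth Functions}

\subsection{Regression Problem}

Let $D\ge2$. We observe independent and identically distributed pairs $(X_i,Y_i)\in I^D\times\R$ with
\[
  Y_i=f^*(X_i)+\xi_i,\qquad i\in[n].
\]
The noise $\xi_i$ is Gaussian with mean $0$ and variance $\sigma^2$, independent of $X_i$.
The distribution $P_X$ of $X_i$ has a density bounded above by $B_P$.

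\subsection{Definition of Piecewise Smooth Functions}

Fix $\alpha,\beta>0$ and positive integers $M,J$.

\textbf{(i). Smooth Functions.}
We write $H^\beta(I^D)$ for the H\"older space, whose norm is recalled in Appendix \ref{sec:def}.

\textbf{(ii). Pieces.}
A \textit{basis piece} is a set $\{x\in I^D: u(x)\ge0\}$, where
\begin{align}
  u(x)=\pm x_i+h(x_{-i}),\qquad i\in[D],\quad h\in H^\alpha(I^{D-1}). \label{def:horizon}
\end{align}
A \textit{piece} is an intersection of $J$ basis pieces.
In \cite{IF18} a basis piece must also come from an embedded ball; we do not need this restriction.

\textbf{(iii). Piecewise Smooth Functions.}
The class $\mF_{M,J,\alpha,\beta}$ consists of the functions
\begin{align}
  f^*=\sum_{m\in[M]}f_m\mone_{R_m},\qquad R_m=\bigcap_{j\in[J]}\{u_{mj}\ge0\}, \label{def:target}
\end{align}
with $f_m\in H^\beta(I^D)$ and $u_{mj}$ of the form \eqref{def:horizon}. The pieces may overlap.
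Throughout, $F$ bounds the H\"older norms of the $f_m$ and of the functions $h$ in the $u_{mj}$, and $T\ge1$ bounds $\|f^*\|_\infty$.

\section{The Estimator with DNNs and Its Analysis}

\subsection{Models by Deep Neural Networks}

A network with $\ell$ layers is a function
\[
  a_\ell\circ\eta\circ a_{\ell-1}\circ\dots\circ\eta\circ a_1: I^D\to\R,
\]
where $a_k(z)=A_kz+b_k$. Its parameters are the entries of the $A_k$ and $b_k$.
Let $\mF_{NN}(S,B,L)$ be the set of networks with at most $L$ layers and at most $S$ non-zero parameters, all in $[-B,B]$.

\subsection{Least Square Estimator}

We consider any
\begin{align}
  \hat f\in\argmin_{f\in\mH}\mL(f),\qquad \mL(f):=\sum_{i\in[n]}(Y_i-f(X_i))^2, \label{opt:erm}
\end{align}
where $\mH$ is one of the following classes:
\begin{enumerate}
  \item[(a)] all of $\mF_{NN}(S,B,L)$, as in \cite{IF18};
  \item[(b)] the $f\in\mF_{NN}(S,B,L)$ with $\|f\|_\infty\le T$, as in \cite{IF22};
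  \item[(c)] the clipped networks $[f]_T$ with $f\in\mF_{NN}(S,B,L)$.
\end{enumerate}
Each class is compact in the supremum norm, so a minimizer exists.
In cases (b) and (c) we have $[\hat f]_T=\hat f$.

\begin{theorem}\label{thm:main}
Let $f^*\in\mF_{M,J,\alpha,\beta}$ and $c_1=12$.
There are constants $c_1',C_L>0$ and an integer $s\ge2$ with the following property.
Let $n\ge2$ and
\begin{enumerate}
  \item[(i)] $S=c_1'\max\{n^{D/(2\beta+D)},n^{(D-1)/(\alpha+D-1)}\}$,
  \item[(ii)] $B=c_1n^s$,
  \item[(iii)] $L=\lfloor c_1(1+\max\{\beta/D,\alpha/(2D-2)\})\rfloor$.
\end{enumerate}
Then, with probability at least $1-4n^{-2}$, every minimizer in \eqref{opt:erm} satisfies
\begin{align}
  \|[\hat f]_T-f^*\|_{L^2(P_X)}^2+\|\hat f-f^*\|_n^2\le C_LM^2J^2\,\eps_n^2\log n, \label{ineq:main}
\end{align}
with $\eps_n^2$ as in \eqref{def:rate}.
For any $B\ge c_1n^s$ the same holds with $\log B$ in place of $\log n$.
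The numbers $c_1'/(MJ)$, $s$ and $C_L$ depend only on $D,\alpha,\beta,F,T,\sigma$ and $B_P$.
\end{theorem}

The proof compares $\hat f$ with a network that spends about $N=n\eps_n^2$ parameters on each smooth function in \eqref{def:target}.
This gives squared error of order $N^{-2\beta/D}$ inside the pieces, and it misplaces a volume of order $N^{-\alpha/(D-1)}$ along their boundaries.
Both quantities are at most $\eps_n^2$.
Selecting a network from the data costs a further $N(\log n)/n$.

\section{Discussion: Why Is the Proof Shorter?}

\subsection{Comparison with Earlier Proofs}

The proof in \cite{IF18} imports its approximations of smooth functions and of horizon functions from \cite{PV18}.
These rest on separate constructions for multiplication, polynomials and cutoffs.
It then adds two more product networks, one to intersect basis pieces and one to attach the $f_m$ to them.
Here the coefficient of a term is just the initial value of $y$ in \eqref{eq:move}, so even the product of a coefficient and a monomial never has to be formed.
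An intersection is one gate with $J$ tests.

The exponential coordinates also account for the depth.
A monomial of any degree has a single exponent $t$, and $\lceil\beta/D\rceil$ digits of $t$ in base $N$ suffice.
Thus the depth $O((1+\beta/D)\log(2+\beta))$ of \cite{PV18} becomes $O(1+\beta/D)$, the order of the lower bound proved there.

For the variance, \cite{IF18} uses chaining, Gaussian concentration and Bernstein's inequality, and later studies use general oracle inequalities such as the one in \cite{SH20}.
For Gaussian noise, the conditional exponential moment of the excess loss has a closed form.
It decreases as a candidate moves away from $f^*$, so large candidates need no separate treatment.

\subsection{Origins of the Ingredients}

The ingredients have precedents.
The gate is a form of the cutoff in \cite[Lemma A.6]{PV18}, and discarding thin neighborhoods of the cell boundaries is standard \cite{PV18,LSYZ21}.
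Polynomials in $e^{x_i}$ are a classical device for proving density of ridge functions \cite{DS84}.
The move \eqref{eq:move} underlies the digit-by-digit algorithms for the exponential that go back to Briggs; see \cite{M16}.
Among network constructions, the closest we know are those of Daubechies et al.\ \cite{DDD23}, where the binary digits of the input select linear maps, and of Huybrechs \cite{H25}, who approximates the exponential by repeatedly folding the interval.
Covering a class of networks by rounding its parameters is standard \cite{SH20}, and the exponential moment argument is the one used for minimum complexity estimators in \cite{BC91,Z06}.
What we have not seen elsewhere is the use of \eqref{eq:move} on local exponential sums to remove multiplication networks from the approximation of H\"older functions.

\subsection{The Two Conventions}\label{sec:conventions}

The model printed in \cite{IF18} applies $\eta$ to the output as well.
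Every network is then non-negative, so the error is at least $1$ for $f^*\equiv-1$, and the theorem fails.
This is why the last layer is affine.
When $f^*\ge0$ the final $\eta$ may be kept: apply it to $g$ and to the members of $\mG$ in Appendix \ref{sec:combine}.

The model in \cite{IF18} also has no bound on the output.
The argument there estimates $\|\hat f-f^*\|_n$, and then passes to $L^2(P_X)$ without a comparison of the two norms that is uniform over the class.
Theorem \ref{thm:main}(a) proves the empirical bound for the unclipped estimator.
The population bound, however, cannot follow from a comparison of empirical losses alone.
To see this, let $P_X$ be uniform, let $b$ be the largest first coordinate among the $X_i$, and add $B\eta(Bx_1-Bb)$ to a good network.
This costs $O(L)$ parameters and changes no fitted value.
Yet $b\le1-1/n$ with probability at least $1/4$, and then the added term has squared norm $B^4(1-b)^3/3\ge n^5/3$.
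Accordingly \cite{IF22}, like \cite{SH20,KL21,N26}, bounds or clips the estimator.
We neither prove nor disprove the $L^2(P_X)$ bound for an exact minimizer that is neither bounded nor clipped.

\section{Conclusion}

We have derived the rate of the least square estimator by DNNs for piecewise smooth functions from one gate, one change of variables and one exponential moment.
The resulting bound has a single logarithm and an explicit depth.
The Bayes estimator and the minimax lower bound of \cite{IF18} are separate results, which we have not revisited.

\newpage
\appendix

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Additional definitions}\label{sec:def}

\textbf{The H\"older Space}

For a closed box $Q\subset\R^d$ and $\gamma>0$, the space $H^\gamma(Q)$ consists of the $\lfloor\gamma\rfloor$ times continuously differentiable functions with finite norm
\[
  \|\varphi\|_{H^\gamma}:=\max_{|v|\le\lfloor\gamma\rfloor}\sup_{x}|\partial^v\varphi(x)|
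  +\max_{|v|=\lfloor\gamma\rfloor}\sup_{x\ne x'}\frac{|\partial^v\varphi(x)-\partial^v\varphi(x')|}{|x-x'|^{\gamma-\lfloor\gamma\rfloor}}.
\]
Here $v$ is a multi-index and $|v|=v_1+\dots+v_d$.

\textbf{Circuits}

It is convenient to let connections skip layers.
A \textit{circuit} is a finite list of units.
Each unit is an affine function of the inputs and of earlier units, or $\eta$ of such a function.
The last unit is affine and gives the output.
The \textit{size} is the number of non-zero coefficients, constant terms included.
The \textit{depth} is the length of the longest chain of units in which each reads the preceding one.

\begin{lemma}\label{lem:circuit}
A circuit on $I^D$ of size $W$ and depth $\ell$, with coefficients bounded by $B\ge1$, computes a member of $\mF_{NN}(6\ell W,B,\ell)$.
\end{lemma}

\begin{proof}
At most $W$ inputs and units are ever read.
Store each such value $y$ as the pair $(\eta(y),\eta(-y))$, whose difference is $y$, in the first layer where it is available, and copy the pair to the later hidden layers.
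Computing the pairs and the output uses each coefficient at most four times, up to sign.
Copying costs two unit weights per value and layer.
The total is at most $4W+2\ell W$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The letter $C$ denotes constants that depend only on $D,\alpha,\beta,F,T,\sigma,B_P$ and may change from line to line.
In the proof of Lemma \ref{lem:smooth} they depend only on $d,\gamma,F$.

\subsection{Approximate piecewise functions by one gate}

For $H\ge1$, define the \textit{gate} with value $y$ and \textit{tests} $u_1,\dots,u_p$ by
\[
  \Gamma(y;u_1,\dots,u_p):=\eta(y-\tau)-\eta(-y-\tau),\qquad \tau:=H^2\sum_{i\in[p]}\eta(-u_i).
\]
If $|y|\le H$ and $|u_i|\ge1/H$ for all $i$, then
\begin{align}
  \Gamma(y;u_1,\dots,u_p)=
  \begin{cases}
    y&\text{if all }u_i>0,\\
    0&\text{otherwise},
  \end{cases}\label{eq:gate}
\end{align}
because $\tau=0$ in the first case and $\tau\ge H$ in the second.
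A linear combination of gates adds $3$ to the depth of a circuit, and $O(p)$ per gate to its size.
For a box $Q=\prod_i[a_i,b_i]$, we write $\Gamma_Q(y;z)$ for the gate with the tests $z_i-a_i$ and $b_i-z_i$.
Under the conditions of \eqref{eq:gate} it equals $y\mone_Q(z)$.

\begin{lemma}\label{lem:smooth}
Let $\varphi\in H^\gamma(I^d)$ have norm at most $F$, and put $r:=\lceil\gamma/d\rceil$.
There is $C_0=C_0(d,\gamma,F)\ge1$ such that, for every integer $N\ge1$ and every $H\ge C_0$, some circuit $\tilde\varphi$ of depth at most $3r+4$ and size at most $C_0N$, with coefficients bounded by $H^2$, satisfies
\[
  |\tilde\varphi-\varphi|\le C_0N^{-\gamma/d}\quad\text{outside a set of volume at most }C_0N^r/H.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Local exponential sums.}
Divide $I^d$ into $K^d$ cubes $Q$ of side $1/K$, where $K:=\lceil N^{1/d}\rceil$.
Note that $K\le N$ and $K^d\le2^dN$.
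By the chain rule, $z\mapsto\varphi(\log z_1,\dots,\log z_d)$ has norm at most $C$ in $H^\gamma([1,e]^d)$.
The substitution $z_i=e^{x_i}$ maps $Q$ to a box of diameter at most $C/K$.
Take the Taylor polynomial of degree $\lfloor\gamma\rfloor$ at a corner of this box, and write it in the monomials $z^v=e^{v\cdot x}$.
This gives coefficients with $|c_{Q,v}|\le C$ and
\begin{align}
  \Bigl|\varphi(x)-\sum_{|v|\le\lfloor\gamma\rfloor}c_{Q,v}\,e^{v\cdot x}\Bigr|\le CK^{-\gamma}\le CN^{-\gamma/d},\qquad x\in Q. \label{ineq:taylor}
\end{align}
All the exponents $v\cdot x$ lie in $[0,q]$, where $q:=\lceil\gamma\rceil$.

\textbf{Step 2. The circuit.}
Put $\delta_j:=qN^{-j}$ and $E_{jk}:=[k\delta_j,(k+1)\delta_j]$.
For each $v$, start from
\[
  y_0:=\sum_Qc_{Q,v}\,\Gamma_Q(1;x),\qquad t_0:=v\cdot x.
\]
If $v=0$, return $y_0$. Otherwise compute, for $j=1,\dots,r$,
\[
  y_j:=\sum_{k=0}^{N-1}e^{k\delta_j}\,\Gamma_{E_{jk}}(y_{j-1};t_{j-1}),\qquad
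  t_j:=t_{j-1}-\sum_{k=0}^{N-1}k\delta_j\,\Gamma_{E_{jk}}(1;t_{j-1}),
\]
and return $y_r$.
Let $\tilde\varphi$ be the sum over $v$ of the returned values.
Its depth is at most $3(r+1)+1$, and its size is at most $C(K^d+rN)\le CN$.
Each coefficient is $-H^2$ or is bounded by $C$.

\textbf{Step 3. The error.}
Call $x$ \textit{good} if each $x_i$ is at distance at least $1/H$ from $K^{-1}\Z$, and each $v\cdot x$ with $v\ne0$ is at distance at least $1/H$ from $\delta_r\Z$.
The remaining points of $I^d$ lie in at most $d(K+1)+C(N^r+1)\le CN^r$ slabs.
Each slab has volume at most $2/H$, as one sees by integrating first in a coordinate whose coefficient is at least $1$.

Let $x\in Q$ be good. By \eqref{eq:gate}, $y_0=c_{Q,v}$.
For $v\ne0$ and $0\le j\le r$, we claim that
\begin{align}
  y_je^{t_j}=c_{Q,v}\,e^{v\cdot x},\qquad 0<t_j<\delta_j,\qquad v\cdot x-t_j\in\delta_r\Z. \label{eq:invariant}
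\end{align}
This holds for $j=0$. Suppose that it holds for $j-1$.
Then $|y_{j-1}|\le|c_{Q,v}|e^q\le H$, if $C_0$ is large enough.
Since $\delta_j\in\delta_r\Z$, each test in round $j$ has the form $\pm(v\cdot x-a)$ with $a\in\delta_r\Z$, so its absolute value is at least $1/H$.
Hence \eqref{eq:gate} applies, and $t_{j-1}\in(0,N\delta_j)$ lies in exactly one $E_{jk}$, in its interior.
For this $k$,
\[
  (y_j,t_j)=(e^{k\delta_j}y_{j-1},\;t_{j-1}-k\delta_j),
\]
which proves \eqref{eq:invariant} for $j$. Finally,
\[
  |y_r-c_{Q,v}e^{v\cdot x}|=|c_{Q,v}|e^{v\cdot x}(1-e^{-t_r})\le C\delta_r\le CN^{-\gamma/d}.
\]
Summing over $v$ and using \eqref{ineq:taylor} completes the proof.
\end{proof}

\begin{lemma}\label{lem:piecewise}
One can choose $c_1'=CMJ$ and $s\ge2$ so that, under (i)--(iii), some $g\in\mF_{NN}(S,B,L)$ satisfies
\[
  \|g\|_\infty\le T\qquad\text{and}\qquad\|g-f^*\|_{L^2(P_X)}^2\le CM^2J\eps_n^2.
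\]
\end{lemma}

\begin{proof}
The maximum in (i) equals $n\eps_n^2$. With $N:=\lceil n\eps_n^2\rceil$ we have
\[
  N\le\min\{n,2n\eps_n^2\},\qquad N^{-\beta/D}\le\eps_n,\qquad N^{-\alpha/(D-1)}\le\eps_n^2.
\]
Let $r$ and $C_0$ be the larger of the values that Lemma \ref{lem:smooth} gives for $(d,\gamma)=(D,\beta)$ and for $(D-1,\alpha)$.
Choose an integer $s_0\ge r+1$ with $2^{s_0}\ge C_0+F+T$, and put $H:=n^{s_0}$ and $s:=2s_0$.
Then $1/H\le N^r/H\le1/n\le\eps_n^2$.

Apply Lemma \ref{lem:smooth} to each $f_m$ and to the function $h$ in each $u_{mj}$, and let $\tilde u_{mj}$ be $u_{mj}$ with $h$ replaced by $\tilde h$. Define
\[
  g:=\Bigl[\,\sum_{m\in[M]}\Gamma(\tilde f_m;\tilde u_{m1},\dots,\tilde u_{mJ})\Bigr]_T .
\]
By \eqref{def:horizon}, the set $\{|u_{mj}|<a\}$ has volume at most $2a$ for every $a>0$.
Hence, outside a set of volume at most $CMJ\eps_n^2$, we have for all $m$ and $j$
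\[
  |\tilde f_m-f_m|\le C_0\eps_n,\qquad|\tilde u_{mj}-u_{mj}|\le C_0\eps_n^2,\qquad|u_{mj}|\ge(C_0+1)\eps_n^2.
\]
At such points $|\tilde f_m|\le H$ and $|\tilde u_{mj}|\ge1/H$, and $\tilde u_{mj}$ has the sign of $u_{mj}$.
So \eqref{eq:gate} gives $g=[\sum_m\tilde f_m\mone_{R_m}]_T$.
Since $|f^*|\le T$, it follows that $|g-f^*|\le C_0M\eps_n$ there.
Elsewhere $|g-f^*|\le2T$. As $P_X$ has density at most $B_P$, the error bound follows.

By \eqref{def:clip}, $g$ is a circuit of size at most $CMJN$ and depth at most $(3r+4)+3+2$, with coefficients bounded by $H^2=n^s$.
With $\mu:=\max\{\beta/D,\alpha/(2D-2)\}$ we have $r\le1+2\mu$, so the depth is at most $12+6\mu$.
Lemma \ref{lem:circuit} now shows that $g\in\mF_{NN}(S,B,L)$.
\end{proof}

\subsection{Evaluate the estimation error by a union bound}

We call a finite set $\mG$ of functions a \textit{net} for $\mH$ if each member of $\mH$ is within $1/n$ of a member of $\mG$ in the supremum norm.

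\begin{lemma}\label{lem:net}
For $S\ge D$ and $B\ge1$, the class $\mF_{NN}(S,B,L)$ has a net with $\log|\mG|\le CSL\log(nSB)$.
\end{lemma}

\begin{proof}
We may take $S$ to be an integer.
After deleting units that are not read and padding with zeros, every hidden layer has $S$ units.
There are then at most $2LS^2$ positions for parameters.
Round each parameter toward zero to a multiple of $\delta:=1/(nL(SB)^L)$.
Each unit sums at most $S$ non-zero terms, so in both networks the values in layer $k$ are bounded by $(SB)^k$.
The largest difference $e_k$ between them satisfies $e_0=0$ and
\[
  e_k\le SBe_{k-1}+S\delta(SB)^{k-1}.
\]
Thus $e_k\le k\delta(SB)^k\le1/n$.
A rounded network is specified by its number of layers and $S$ pairs of a position and a value.
So there are at most $L(2LS^2\cdot3B/\delta)^S$ of them.
\end{proof}

For a function $f$, let
\[
  \rho(f):=\|[f]_T-f^*\|_{L^2(P_X)}^2+\|f-f^*\|_n^2,
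\]
so that the left side of \eqref{ineq:main} is $\rho(\hat f)$. Put $\kappa:=4(\sigma^2+T^2)$.

\begin{lemma}\label{lem:ls}
Let $\mH$ be a class of measurable functions with a net $\mG$, and fix a function $g$ with $\|g\|_\infty\le T$.
With probability at least $1-4n^{-2}$, every $f\in\mH$ with $\mL(f)\le\mL(g)$ satisfies
\[
  \rho(f)\le80\|g-f^*\|_{L^2(P_X)}^2+\frac{10\kappa(\log|\mG|+8\log n)+24}{n}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. A fixed function.}
Fix $f$. The excess loss $Z(f):=\mL(f)-\sum_i\xi_i^2$ is a sum of $n$ independent copies of $\zeta:=\Delta^2-2\xi\Delta$, where $\Delta:=f(X)-f^*(X)$.
The Gaussian moment generating function and $2\sigma^2/\kappa\le1/2$ give
\[
  \Ep\bigl[e^{\pm\zeta/\kappa}\mid X\bigr]=e^{(\pm1+2\sigma^2/\kappa)\Delta^2/\kappa}\le e^{(\pm1+1/2)\Delta^2/\kappa}.
\]
Let $w:=([f]_T(X)-f^*(X))^2/\kappa$.
Then $0\le w\le\min\{1,\Delta^2/\kappa\}$, and $w=\Delta^2/\kappa$ if $f=g$.
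By convexity, $e^{-3w/10}\le1-w/5$ and $e^{3w/2}\le1+4w$ on $[0,1]$. Therefore
\[
  \Ep\,e^{(\Delta^2/5-\zeta)/\kappa}\le\Ep\,e^{-3w/10}\le e^{-\Ep[w]/5},
  \qquad\text{and for }f=g,\quad\Ep\,e^{\zeta/\kappa}\le\Ep\,e^{3w/2}\le e^{4\Ep[w]}.
\]
Multiplying over the $n$ observations, we obtain
\begin{align}
  \Ep\exp\frac{n\rho(f)/5-Z(f)}{\kappa}\le1,\qquad
  \Ep\exp\frac{Z(g)-4nA}{\kappa}\le1, \label{ineq:moments}
\end{align}
where $A:=\|g-f^*\|_{L^2(P_X)}^2$.
Also, $V:=n^{-1}\sum_i\xi_i^2$ satisfies $\Ep\,e^{V/\kappa}\le\Ep\,e^{\xi^2/\kappa}\le\sqrt2$ by convexity.

\textbf{Step 2. The union bound.}
Put $b:=2\kappa\log n$.
By Markov's inequality and a union bound, with probability at least $1-(2+\sqrt2)n^{-2}$ we have
\[
  \frac n5\rho(f')\le Z(f')+\kappa\log|\mG|+b\quad\text{for all }f'\in\mG,\qquad Z(g)\le4nA+b,\qquad V\le b.
\]
On this event, take $f\in\mH$ with $\mL(f)\le\mL(g)$, and $f'\in\mG$ with $\|f-f'\|_\infty\le1/n$.
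The inequality $(y+z)^2\le(1+1/n)y^2+(1+n)z^2$ gives $\mL(f')\le(1+1/n)\mL(g)+2$. Hence
\[
  Z(f')\le(1+1/n)Z(g)+V+2\le8nA+3b+2,
\]
and so $\rho(f')\le40A+5(\kappa\log|\mG|+4b+2)/n$.
Since clipping is $1$-Lipschitz, $\rho(f)\le2\rho(f')+4/n^2$, and the lemma follows.
\end{proof}

\subsection{Combine the two bounds}\label{sec:combine}

Take $c_1'$, $s$ and $g$ from Lemma \ref{lem:piecewise}, enlarging the constant in $c_1'$ so that $S\ge D$, and let $B\ge c_1n^s$.
Since $g=[g]_T$, it belongs to each of the classes (a)--(c). Thus $\mL(\hat f)\le\mL(g)$.
The net $\mG$ of Lemma \ref{lem:net} serves for (a) and (b), and its clipped members serve for (c).
As $S=CMJn\eps_n^2$, $L\le C$ and $n\le B$,
\[
  \log|\mG|\le CMJ\,n\eps_n^2\log(MJB)\le CM^2J^2\,n\eps_n^2\log B.
\]
By Lemma \ref{lem:ls} and $1/n\le\eps_n^2$, with probability at least $1-4n^{-2}$ every minimizer satisfies
\[
  \rho(\hat f)\le CM^2J\eps_n^2+\frac{C(\log|\mG|+\log n)}{n}\le CM^2J^2\eps_n^2\log B.
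\]
For $B=c_1n^s$ we have $\log B\le C\log n$, which gives \eqref{ineq:main}. \qed

\end{document}
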